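\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\title{Sample-Optimal Learning of SYK Hamiltonians in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many copies of its Gibbs state are needed to learn the quartic
Sachdev--Ye--Kitaev (SYK) Hamiltonian on $n$ Majorana modes. At every fixed temperature,
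$\Theta(n^7/\varepsilon^2)$ copies are necessary and sufficient to recover the coupling vector to
Euclidean error $\varepsilon$. This holds from constant relative error down to arbitrarily small
$\varepsilon$, without logarithmic factors, and the upper bound is attained by a polynomial-time
quantum algorithm. Earlier algorithms either used $n^{O(1+\beta^2)}/\varepsilon^2$ copies with no
bound on the running time, or did not reach relative error $1/n$. Our algorithm solves the
stationarity equations of the Gibbs state, which it estimates all at once by a weak collective
measurement.
\end{abstract}

\tableofcontents

\section{Introduction}

A thermal state determines the interactions that produced it, and Hamiltonian learning asks what it
costs to read them off. For lattice systems a series of works has given efficient algorithms at every
fixed temperature, with nearly optimal sample complexity \cite{AAKS,HKT,BLMT,CAN}. Less is known for
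dense mean-field systems. The standard example is the SYK model \cite{SY,MS},
\[
 H=\sigma\sum_{|I|=4}g_I\Gamma_I,\qquad \sigma=\sqrt{6/n^3},\qquad
 \rho=\frac{e^{-\beta H}}{\tr e^{-\beta H}} .
\]
Here $n$ is even, $\psi_1,\dots,\psi_n$ are Hermitian operators on $\mathbb C^{2^{n/2}}$ with
$\{\psi_i,\psi_j\}=2\delta_{ij}$, and $\Gamma_K$ is the increasing product of the $\psi_i$ with
$i\in K$. The $m=\binom n4$ couplings $g_I$ are independent standard Gaussians. The learner knows
$\beta$, receives copies of $\rho$, and must estimate $g$.

Anshu, Arunachalam, Chen and Hwang \cite{AACH} introduced this problem. Their main theorem reaches
error $\|\hat g-g\|\le\varepsilon<1$ with $n^{O(1+\beta^2)}\varepsilon^{-2}\log n$ copies. The exponent
in their proof is at least $21$, and there is no bound on the running time. At high temperature they
also reach relative error $\|\hat g-g\|/\sqrt m\le n^{-c}$, for any $c<1$, in quasipolynomial time.
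Schmidhuber and Zlokapa \cite[Theorem~3]{SZ} then obtained the same relative error at every fixed
temperature, in polynomial time and with $O(n^{5+2c}\log n)$ copies. These results leave the following
question.
\begin{center}
\emph{What is the sample complexity of learning SYK, and can it be attained efficiently?}
\end{center}

\subsection{Main result}

\paragraph{Sample-optimal learning.}
We count elementary quantum gates and classical bit operations, in the standard qubit representation
of the Majoranas. Constants depending only on $\beta$ are built into the algorithm, and $\beta$ is
available to the required precision.

\begin{theorem}[Sample-optimal learning in polynomial time]\label{thm:main}
Fix $\beta>0$, and let $n$ be even and sufficiently large in terms of $\beta$. For every
$0<\varepsilon\le\sqrt m$ there is a quantum algorithm which uses
\[
 O_\beta\big(n^7/\varepsilon^2\big)
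\]
copies of $\rho$ and outputs $\hat g$ with $\|\hat g-g\|\le\varepsilon$, with probability at least $0.9$
over $g$ and the measurements. Its running time is a polynomial in $n$ and $1/\varepsilon$ whose degree
does not depend on $\beta$.

Moreover, there is a set $\G$ of coupling vectors, of probability $1-O_\beta(n^{-2})$, with the following
property. For $\varepsilon\le1$ and $\zeta\in(0,1/2)$, the algorithm can be made to succeed with probability
$1-\zeta$ for every $g\in\G$, at the cost of a factor $O(\log(1/\zeta))$ in copies and time.
\end{theorem}

The second paragraph is the guarantee of the main theorem of \cite{AACH}, now with exponent $7$ at all
temperatures and with polynomial running time.

\paragraph{A matching lower bound.} No measurement does better, whatever its running time.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge6$, $\beta>0$ and $0<\varepsilon\le\sqrt m/4$. If a measurement of $\rho^{\otimes N}$ yields
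$\|\hat g-g\|\le\varepsilon$ with probability at least $1/2$ over $g$ and the outcome, then
\[
 N\ge\frac{n^3m}{288\,\beta^2\varepsilon^2}=\Omega\Big(\frac{n^7}{\beta^2\varepsilon^2}\Big).
\]
\end{theorem}

Thus relative error $n^{-c}$ costs $\Theta_\beta(n^{3+2c})$ copies for every $c>0$. For $c<1$ this is
smaller than the bound of \cite{SZ} by a factor $n^2\log n$. A small constant relative error costs
$\Theta_\beta(n^3)$ copies, which is fewer than the number of couplings.

\subsection{Proof overview}

Write $J=\sigma g$ and $\Gamma(h)=\sum_Ih_I\Gamma_I$. The goal is to estimate $J$ to error $\delta$ from
$O(m/\delta^2)$ copies.

\paragraph{Stationarity equations.} Since $\rho$ commutes with $H$, the $m$ numbers
\begin{equation}\label{eq:F}
 F_I(h)=\tr\big(\rho\,[\Gamma(h),[\Gamma(h),\Gamma_I]]\big)
\end{equation}
vanish when $h$ is a multiple of $J$. These equations are exact, so they impose no limit on the accuracy.
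Section~\ref{sec:stability} shows that their Jacobian at $J$ is bounded above and below by positive
constants on $J^\perp$. Hence the iteration $h\leftarrow h-\gamma F(h)$ converges geometrically to the
line through $J$, if it starts close enough.

\paragraph{Measuring all equations at once.} Measuring each $F_I$ on separate copies would lose a factor
$m$. We instead couple all $N$ copies weakly to $m$ pointers. The observables do not commute, so each
pointer disturbs the others. Section~\ref{sec:measure} shows that the disturbance vanishes at first order
and that the total mean squared error is $O(m/N)$.

\paragraph{The starting point and the scale.} The quartic expectations equal a multiple of $J$ plus a
quadratic correction and a small remainder, which gives the starting point. The equations \eqref{eq:F}
do not see the scale of $J$. We recover it by measuring the temperature of $\rho$ with respect to
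$\Gamma(h)$. For this step we show that the error of the iteration is spread over many directions.

\paragraph{Thermal estimates.} All of these steps need control of correlators at arbitrary fixed $\beta$.
The key is a deterministic estimate, Lemma~\ref{lem:high}: each derivative of a Gibbs trace with respect
to $g$ gains a factor $n^{-1/4}$, even in the Euclidean norm of the whole derivative tensor. Correlators
are therefore low-degree polynomials in $g$ up to any inverse-polynomial error, and orthogonal invariance
determines the form of these polynomials.

\section{Discussion}

\paragraph{The context of our results.}
From \cite{AACH} we take the use of Hermite expansions and sign covariance, the idea of removing a
quadratic correction from the quartic expectations, and the count of commutator paths in
Lemma~\ref{lem:annealed}(a). Their Hermite estimates require high temperature. Expansions of
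single-instance observables were proposed by Swingle \cite{Swi} and proved at all temperatures in
\cite{SZ} by a quantum cavity method. That work also computes the coefficients. We need only their size
and a few signs, and we derive these directly, without using the results of \cite{SZ}.

The two-copy inequality in Lemma~\ref{lem:twocopy} appears in work of Leone and Bittel \cite{LB}. The
concentration of the partition function follows Anschuetz, Chen, Kiani and King \cite{ACKK}. Our bounds
on tensor networks are in the style of \cite{MiSp,AMP}. The lower bound is a Fano-type argument.

Recovering a Hamiltonian up to scale from a stationary state goes back to Qi and Ranard \cite{QR}, and
the commutator equations to Bairey, Arad and Lindner \cite{BAL}. Iterative refinement and
Gaussian-filtered detailed balance are used for lattice models in \cite{CAN,Ber}. Our measurement is a
multi-pointer von Neumann measurement with the Fourier readout of Jordan \cite{Jor}. It is closest to the
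shadow tomography protocol of Sinha \cite{Sin}, who likewise bounds the disturbance of expectation
values. For arbitrary observables that protocol has an overhead $\sqrt m$, and our analysis removes the
overhead for the observables needed here. For quadratic Majorana correlators, optimal rates with
entangled measurements are given by Rubin \cite{Rub}.

\paragraph{Limitations.}
Our algorithm entangles different copies, whereas \cite{AACH,SZ} measure one copy at a time. We do not
determine the optimal single-copy rate. The constant in Theorem~\ref{thm:main} is not optimized in $\beta$.
For $\varepsilon>1$ we state only a constant success probability, and we treat only the quartic model.

\section{Preliminaries}

\subsection{Definitions}

Positive constants $c,C$ depend only on $\beta$ and on parameters declared fixed. The symbol $o(1)$ denotes
a quantity bounded by a deterministic sequence tending to zero. ``With high probability'' means with
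probability $1-O(n^{-2})$ over $g$. Put
\[
 Z=\tr e^{-\beta H},\qquad z=Z/\E Z,\qquad \av X=\tr(\rho X),\qquad \|X\|_\rho=\av{X^\dagger X}^{1/2}.
\]
We identify $\Lambda^k=\R^{\binom{[n]}k}$ with the antisymmetric tensors with $k$ legs, and set
$\Gamma(p)=\sum_Kp_K\Gamma_K$. For tensors and $n\times n$ matrices, $p\cdot q$ and $\|p\|$ are the
Euclidean inner product and norm. We write $\iota_ip$ for $p$ with its first index set to $i$, and
$\|p\|_{a|b}$ for the operator norm of $p$ as a map from $a$ legs to $b$ legs.

Let $p\circ_sq$ be obtained by contracting $s$ legs of $p$ with $s$ legs of $q$ and antisymmetrizing the
rest. The product $\Gamma(p)\Gamma(q)$ is a combination of the $\Gamma(p\circ_sq)$ with coefficients
independent of $n$. If $p$ has even degree, the commutator retains exactly the odd $s$. For
$p,q\in\Lambda^4$, the components of degree $8$ and $4$ of the product are denoted $p\wedge q$ and $p*q$.
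The trilinear form $p'\cdot(p*q)$ is symmetric.

A \emph{network} is a loopless multigraph with a tensor at each vertex, contracted along the edges,
possibly with free legs. Divide the free legs into inputs and outputs, and order the vertices. A vertex is
\emph{split} $a|b$ if $a$ of its legs are inputs or lead to earlier vertices, and $b$ legs remain. The
network is the composition of its vertices, each tensored with an identity. Hence
\begin{equation}\label{eq:chain}
 \|\text{network}\|_\op\le\prod_{v}\|p_v\|_{a_v|b_v}.
\end{equation}
For example, $\|p*q\|\le C\|p\|_{2|2}\|q\|$.

\subsection{Standard results}

\paragraph{Symmetries.} Every orthogonal transformation of $(\psi_1,\dots,\psi_n)$ is implemented by a
unitary. So $Z$ is an $O(n)$-invariant function of $J$, and $\mu_k=(\av{\Gamma_K})_{|K|=k}$ is equivariant.
Call an operator \emph{real} if it is a real combination of the $\Gamma_K$. Real operators form an algebra
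which contains $\rho$ and on which the trace is real. Therefore
\begin{equation}\label{eq:real}
 \av X=0\quad\text{if $X$ is real and anti-Hermitian.}
\end{equation}
Since $\rho$ is also even, $\mu_k=0$ unless $4$ divides $k$.

\paragraph{Hermite expansions.} Let $\Pi_r$ project onto Hermite degree $r$ in $g$. For a tuple
$L=(L_1,\dots,L_r)$ of quartets, write $\partial_L$ for the corresponding derivative in $g$, and
$\triangle L$ for the symmetric difference of the $L_j$. Then \cite{Jan}
\begin{equation}\label{eq:hermite}
\begin{gathered}
 \Pi_rf=\frac1{r!}\sum_L\E[\partial_Lf]\,{:}g_{L_1}\cdots g_{L_r}{:}\,,\\
 \E|\Pi_rf|^2=\frac1{r!}\sum_L|\E\partial_Lf|^2,\qquad \E|\Pi_{\ge r}f|^2\le\E\sum_L|\partial_Lf|^2,
\end{gathered}
\end{equation}
where colons denote Wick products. By hypercontractivity, the $L^p$ norms ($1\le p<\infty$) of a
vector-valued polynomial of fixed degree are comparable. So for fixed $\kappa,D>0$, such a polynomial
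exceeds $n^\kappa$ times its $L^1$ norm with probability $O(n^{-D})$. Also, for fixed $r$,
\begin{equation}\label{eq:count}
 \#\{L:\triangle L=K\}\le Cn^{2r-|K|/2},
\end{equation}
since each site outside $K$ that occurs in $L$ occurs at least twice. The count is zero if $|K|>4r$ or
$|K|$ is odd.

\paragraph{Duhamel's formula.} If $X$ does not depend on $g$, then
\begin{equation}\label{eq:duhamel}
 \partial_L\tr(e^{-\beta H}X)=(-\beta\sigma)^rZ\sum_{\pi\in S_r}\int
 \tr\big(\rho^{s_0}\Gamma_{L_{\pi(1)}}\rho^{s_1}\cdots\Gamma_{L_{\pi(r)}}\rho^{s_r}X\big)\,ds .
\end{equation}
The integral is over the simplex $s_j\ge0$, $\sum_js_j=1$, of volume $1/r!$. By H\"older's inequality
for Schatten norms, \eqref{eq:duhamel} has modulus at most $(\beta\sigma)^rZ\|X\|_\op$.

\paragraph{Spectral measures.} For Hermitian $V$, let $\nu_V=\sum_{i,j}\rho_{ii}|V_{ij}|^2\delta_{E_j-E_i}$
in an eigenbasis of $H$. Then $\int f\,d\nu_V=\av{Vf(\ad_H)V}$, where $\ad_H=[H,\cdot]$. Exchanging $i$
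and $j$ gives
\begin{equation}\label{eq:kms}
 \av{[V,[H,V]]}=2\int\omega\,d\nu_V=2\int\omega\tanh(\beta\omega/2)\,d\nu_V .
\end{equation}

\paragraph{Data processing.} If a test accepts states $\Omega_0$ and $\Omega$ with probabilities $p_0$ and
$p$, then
\begin{equation}\label{eq:dpi}
 p_0\log(1/p)\le D(\Omega_0\|\Omega)+\log2 .
\end{equation}

\begin{lemma}[Two-copy inequality, cf.\ \cite{LB}]\label{lem:twocopy}
For every state $\varphi$ and real $t$,
\[
 \sum_{|K|\text{ even}}t^{|K|}\,|\tr(\varphi\Gamma_K)|^2\le(1+t^2)^{n/2}.
\]
In particular, $\|\Gamma(u)\|_\op\le n\|u\|$ for $u\in\Lambda^4$.
\end{lemma}
\begin{proof}
The operators $\psi_j\otimes\psi_j$ are commuting Hermitian unitaries, so
$\prod_j(1+it\,\psi_j\otimes\psi_j)$ has norm $(1+t^2)^{n/2}$. Its expectation in $\varphi\otimes\varphi$
is $\sum_K(it)^{|K|}\tr(\varphi\Gamma_K)^2$. Since $\Gamma_K^\dagger=(-1)^{|K|(|K|-1)/2}\Gamma_K$, the real
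part is the stated sum. Taking $t^2=4/n$ gives $\sum_{|I|=4}\tr(\varphi\Gamma_I)^2\le n^2$, and
Cauchy--Schwarz gives the last claim.
\end{proof}

Consequently $\log Z$ is $\beta\sigma n$-Lipschitz in $g$. Gaussian concentration gives $\E z^2\le C$, and
with high probability
\begin{equation}\label{eq:z}
 |z-1|\le n^{-1/4}.
\end{equation}

The last lemma concerns only the Gaussian tensor $J$ and is proved in Appendix~\ref{app:disorder}. Put
\[
 G_{ik}=\iota_iJ\cdot\iota_kJ,\qquad Q(a,b)=\sum_{i,j,k,l,s,t}a_{ik}\,b_{jl}\,J_{ijst}J_{klst}.
\]
Up to a constant, $G$ is two copies of $J$ joined by three edges. The form $Q$ is two copies joined by two
edges, with each of the matrices $a,b$ attached to both copies.

\begin{lemma}[Typical disorder]\label{lem:disorder}
With high probability:
\begin{enumerate}
\item[(i)] $|\|J\|-\sigma\sqrt m|\le1/n$, $\|J\|_{2|2}\le Cn^{-1/2}$ and $\|G-\Id\|_\op\le C/n$. In particular
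$\|J\|^2=n/4+O(1)$ and $\|J\|_{1|3}\le C$.
\item[(ii)] $|Q(a,b)|\le C\|a\|\|b\|/n$ whenever $\tr a=0$.
\item[(iii)] $c\le\|J*J\|\le C$, $\|J*J\|_{1|3}\le Cn^{-1/2}$, $\|J*J\|_{2|2}\le C/n$ and
$|J\cdot(J*J)|\le1/n$.
\end{enumerate}
\end{lemma}

\section{Thermal estimates at all temperatures}

\subsection{Hermite expansion of correlators}

\begin{lemma}[High derivatives are small]\label{lem:high}
Fix $r$, and let $X$ be independent of $g$ with $\|X\|_\op\le1$. For every $g$,
\[
 \sum_{L_1,\dots,L_r}\big|\partial_L\tr(e^{-\beta H}X)\big|^2\le CZ^2n^{-r/2}.
\]
\end{lemma}
\begin{proof}
Let $\varrho=\rho\otimes\bar\rho$, $S=\sum_j\psi_j\otimes\bar\psi_j$ and
$R=\sum_{|I|=4}\Gamma_I\otimes\bar\Gamma_I$, where the bar is entrywise conjugation. The summands of $S$ are
commuting Hermitian unitaries, and $R$ is their fourth elementary symmetric polynomial. Hence
$24R=S^4-(6n-8)S^2+3n(n-2)$. As $\rho$ is even, Lemma~\ref{lem:twocopy} gives
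\[
 \tr(\varrho e^{tS})=\cosh^nt\sum_K(\tanh t)^{|K|}|\av{\Gamma_K}|^2\le(\cosh2t)^{n/2}\le e^{nt^2}.
\]
So $S$ is sub-Gaussian in the state $\varrho$, and for $p\ge1$,
\[
 (\tr\varrho|R|^p)^{1/p}\le\min\{Cp^2n^2,\,n^4\}\le Cp^{3/2}n^{5/2}.
\]
We use the Araki--Lieb--Thirring inequality $\tr(BAB)^p\le\tr(B^pA^pB^p)$, valid for $A,B\succeq0$ and
$p\ge1$ \cite{Ara}. Together with H\"older's inequality it bounds the Schatten norms, for $0<s\le1$:
\[
 \|R\varrho^s\|_{1/s}\le\|R\varrho^{s/2}\|_{2/s}\le(\tr\varrho|R|^{2/s})^{s/2}\le Cs^{-3/2}n^{5/2}.
\]
For fixed $\pi$ and $s$, the squared moduli of the integrand in \eqref{eq:duhamel} sum over $L$ to
\[
 \tr\big(\varrho^{s_0}R\varrho^{s_1}\cdots R\varrho^{s_r}\,(X\otimes\bar X)\big)
 \le\prod_{j=1}^r\|R\varrho^{s_j}\|_{1/s_j}\le Cn^{5r/2}\prod_{j=1}^rs_j^{-3/2}.
\]
The square root of this bound is integrable over the simplex. Minkowski's inequality and
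$\sigma^2n^{5/2}=6n^{-1/2}$ finish the proof.
\end{proof}

A \emph{word} is an operator $P=\prod_{j=1}^p\ad_H^{k_j}(\Gamma_{A_j})$ with $|A_j|\le4$. Its \emph{length}
is $p+\sum_jk_j$, and its \emph{parity} is the set $K(P)=A_1\triangle\cdots\triangle A_p$.

\begin{lemma}[Annealed bounds]\label{lem:annealed}
Let $H_0$ be $H$ with a deterministic, possibly empty, set of terms deleted. Put $Z_0=\tr e^{-\beta H_0}$
and $\Omega_0(X)=\E\tr(e^{-\beta H_0}X)/\E Z_0$.
\begin{enumerate}
\item[(a)] For fixed $r$ and words $P$ of fixed length,
$|\E\,\partial_L\tr(e^{-\beta H_0}P)|\le C\sigma^r\E Z_0$. The same holds for words built from $\ad_{H_0}$.
\item[(b)] $\Omega_0(J_I\Gamma_I)\le-c\sigma^2$ for every term $I$ of $H_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $k=\sum_jk_j$ and expand the commutators, innermost first. This gives
\begin{equation}\label{eq:paths}
 P=\sigma^k\sum_{B_1,\dots,B_k}g_{B_1}\cdots g_{B_k}X_B,\qquad\|X_B\|_\op\le2^k,
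\end{equation}
with $X_B$ deterministic. Moreover $X_B=0$ unless each $B_i$ meets some $A_j$ or some earlier $B_{i'}$.
Apply the Leibniz rule and then Gaussian integration by parts. In each of the boundedly many resulting
patterns, a factor $g_{B_i}$ is removed in one of three ways.
\begin{itemize}
\item It is differentiated by some $\partial_{L_j}$. This fixes $B_i$ and leaves a factor $\sigma$.
\item It is paired with another factor $g_{B_{i'}}$. This leaves one free quartet and a factor $\sigma^2$.
\item It becomes a derivative of the trace. By the bound after \eqref{eq:duhamel}, this leaves one free
quartet and a factor at most $\beta\sigma^2$.
\end{itemize}
Each remaining $\partial_{L_j}$ acts on the trace and gives a factor at most $\beta\sigma$. A free quartet
has at most $Cn^3$ choices at its first occurrence, and $\sigma^2n^3=6$. This proves (a).

(b) Let $\bar\nu$ be the probability measure with $\int f\,d\bar\nu=\Omega_0(\Gamma_If(\ad_{H_0})\Gamma_I)$.
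Its mean is at most $C$ by (a). Integration by parts, \eqref{eq:duhamel} and Jensen's inequality give
\[
 -\Omega_0(J_I\Gamma_I)=\beta\sigma^2\int_0^1\!\!\int e^{-s\beta\omega}\,d\bar\nu(\omega)\,ds
 \ge\beta\sigma^2e^{-\beta C}.\qedhere
\]
\end{proof}

Call nonnegative weights $(\tau_K)$ \emph{admissible} if they are supported on sets of bounded size and
$\sum_{|K|=k}\tau_K^2\le Cn^{k/4}$ for every $k$.

\begin{proposition}[Size of correlators]\label{prop:words}
Let $P$ be a word of fixed length, $k=|K(P)|$ and $f_P=z\av P$. For fixed $r$ and $D$, and for a
sufficiently large fixed $r_0$,
\begin{equation}\label{eq:weights}
 \E|\Pi_rf_P|^2\le Cn^{-r-k/2},\qquad\E|\Pi_{\ge r_0}f_P|^2\le Cn^{-D}.
\end{equation}
With high probability there are admissible weights such that $|\av P|\le\tau_{K(P)}$ for all words of
length at most $100$. Finally, $\E|z\av{\Gamma_K}|^2\le C\sigma^2$ uniformly over all nonempty
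$K\subseteq[n]$.
\end{proposition}
\begin{proof}
Changing the sign of $\psi_i$ shows that $\E\partial_Lf_P=0$ unless $\triangle L=K(P)$. The first bound now
follows from \eqref{eq:hermite}, \eqref{eq:count} and Lemma~\ref{lem:annealed}(a). For the second, insert
\eqref{eq:paths} and differentiate $r_0$ times. The number of derivatives falling on the monomial is at most
the length of $P$, and Lemma~\ref{lem:high} applies to the others. So
$\E\sum_L|\partial_Lf_P|^2\le Cn^{C'-r_0/2}$, where $C'$ depends only on the length. Now use
\eqref{eq:hermite}.

For the weights we may assume that $k$ is even. A degree $r>k/4$ then satisfies $r\ge k/4+1/2$, so
$\Pi_rf_P$ has $L^2$ norm at most $Cn^{-3k/8-1/4}$. Apply hypercontractivity to the degrees below $r_0$,
Markov's inequality to the rest, and a union bound over the polynomially many words. With high probability,
all words satisfy
\[
 |f_P|\le n^{-3k/8}+C\sum_{L_1\sqcup\dots\sqcup L_{k/4}=K(P)}\ \prod_j|J_{L_j}| .
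\]
The sum bounds $\Pi_{k/4}f_P$ and is absent unless $4$ divides $k$. Let $\tau_{K(P)}$ be twice the right
side. Then $|\av P|\le\tau_{K(P)}$ by \eqref{eq:z}, and
$\sum_{|K|=k}\tau_K^2\le C(n^{k/4}+\|J\|^{k/2})\le Cn^{k/4}$.

For the last claim we may assume $|K|\ge4$. The bound after \eqref{eq:duhamel} and Lemma~\ref{lem:high} are
uniform in $X=\Gamma_K$. Degree $0$ vanishes. Degrees $1\le r\le5$ contribute at most $Cn^{-r-2}$ each, as
above, and degrees $r\ge6$ contribute at most $Cn^{-3}$ in total.
\end{proof}

\subsection{The four-point and eight-point functions}

Let $\mathsf T\in\Lambda^8$ be the antisymmetrization of a path of three copies of $J$ joined by single
edges. The two end vertices have three free legs each, and the middle vertex has two.

\begin{proposition}[Expansion of the moments]\label{prop:moments}
With high probability,
\begin{align*}
 \mu_4&=-\alpha J+\alpha_1\,J*J+r_4,&\|r_4\|&\le Cn^{-1/2},\\
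 \mu_8&=\alpha_2\,J\wedge J+\alpha_3\,J\wedge(J*J)+\alpha_4\mathsf T+r_8,&\|r_8\|_{3|5}&=o(1).
\end{align*}
The five coefficients are bounded, and each is within $o(1)$ of a number depending only on $n$ and $\beta$.
Moreover $\alpha\ge c$.
\end{proposition}
\begin{proof}
By \eqref{eq:z} it suffices to expand $z\mu_k$ for $k=4,8$. By \eqref{eq:weights},
$\E\|\Pi_r(z\mu_k)\|^2\le Cn^{k/2-r}$. So with high probability
\[
 \|\Pi_3(z\mu_4)\|\le1,\qquad\|\Pi_{\ge4}(z\mu_4)\|\le n^{-1/2},\qquad\|\Pi_{\ge5}(z\mu_8)\|\le n^{-1/4}.
\]

\emph{Degrees at most three.} The tensor $\E\nabla_J^r(z\mu_k)$ has $4r+k$ legs, is $O(n)$-invariant, and has
entries bounded by $\beta^r$. By the first fundamental theorem of invariant theory \cite{Weyl}, it is a
linear combination of pairings of the legs by Kronecker deltas. The coefficient of a pairing is the entry
in which distinct pairs carry distinct indices. It is therefore bounded, and it vanishes if a pair lies
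within one antisymmetric group of legs. Hence the top-degree part of $\Pi_r(z\mu_k)$ is a bounded
deterministic combination of networks of $r$ copies of $J$ with $k$ free legs.

For $r\le3$, the lower-order part of the Wick product is an invariant constant or an equivariant linear
map. By sign changes and permutations of sites, it vanishes, except for a multiple of $J$ when $k=4$ and
$r=3$.

For $k=8$ the networks are $J\wedge J$ when $r=2$, and $J\wedge(J*J)$ and $\mathsf T$ when $r=3$. For $k=4$
they are $J$ when $r=1$, with coefficient at most $-c$ by Lemma~\ref{lem:annealed}(b), and $J*J$ when $r=2$.
For $k=4$ and $r=3$ there are four patterns of edge multiplicities.
\begin{itemize}
\item The pattern $(4,0,0)$ is a multiple of $J$.
\item The pattern $(3,1,0)$ is $J$ with $G$ applied to one leg. It is within
$C\|G-\Id\|_\op\|J\|\le Cn^{-1/2}$ of a multiple of $J$.
\item The patterns $(2,2,0)$ and $(2,1,1)$ have norm at most $C\|J\|\|J\|_{2|2}^2\le Cn^{-1/2}$, by
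\eqref{eq:chain} with the ends of a double edge ordered first.
\end{itemize}
Thus $\Pi_3(z\mu_4)$ is within $Cn^{-1/2}$ of a multiple of $J$. As its norm is at most $1$, that multiple
has coefficient $o(1)$.

\emph{Degree four, $k=8$.} Let $X$ be the $3|5$ flattening of $\Pi_4(z\mu_8)$. Expand
$\E\tr(XX^\top XX^\top)$ using \eqref{eq:hermite} and Wick's theorem, which pairs only Gaussians from
different factors. There are $16$ matrix indices and $8$ quartets, so $48$ index positions in all. Each
position is shared by two of the four factors, and we view it as an edge between them.

In a nonzero term, the edges carrying a given site form a subgraph with all degrees even. So at most $24$
sites occur, with equality only if the edges split into parallel pairs. That is impossible, because two
consecutive factors share $3+4j$ or $5+4j$ edges for some integer $j$. Hence
$\E\tr(XX^\top XX^\top)\le C\sigma^{16}n^{23}\le C/n$. By hypercontractivity, $\|X\|_\op\le n^{-1/8}$ with
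high probability.
\end{proof}

Let $\G$ be the set of $g$ for which \eqref{eq:z} and the high-probability conclusions of
Lemma~\ref{lem:disorder} and Propositions~\ref{prop:words} and~\ref{prop:moments} hold.

\section{Stability of the stationarity equations}\label{sec:stability}

For $v,p,u\in\Lambda^4$ define
\[
 \mathcal B(v,p,u)=\av{[\Gamma(v),[\Gamma(p),\Gamma(u)]]},\qquad v\cdot Mu=\mathcal B(v,J,u).
\]
Since $\av{[H,X]}=0$ for every $X$, the matrix $M$ is symmetric, $MJ=0$, and
\begin{equation}\label{eq:Fexp}
 F(\lambda J+w)=\lambda Mw+\mathcal B(w,w,\cdot\,).
\end{equation}

\begin{theorem}[Constant condition number]\label{thm:stable}
For $g\in\G$, the eigenvalues of $M$ on $J^\perp$ lie in $[c,C]$, and
$|\mathcal B(v,p,u)|\le C\|v\|\|p\|\|u\|$.
\end{theorem}

We first show that the spectrum clusters at three values, and then that these values are positive.

\subsection{The spectrum has three clusters}

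Define $E:\R^{n\times n}\to\Lambda^4$ by $Ea=\sum_{i,k}a_{ik}\,e_i\wedge\iota_kJ$. Then
$(E^\top u)_{ik}=\iota_iu\cdot\iota_kJ$, so $\|E\|_\op\le C$ and $\tr E^\top u=4\,u\cdot J$.

\begin{lemma}\label{lem:three}
For $g\in\G$ the bound on $\mathcal B$ in Theorem~\ref{thm:stable} holds. Moreover, there are bounded
numbers $\kappa_0,\kappa_1,\kappa_2$, depending only on $n$ and $\beta$, such that for all unit vectors
$u,v\perp J$,
\begin{equation}\label{eq:three}
 v\cdot Mu=\kappa_0\,u\cdot v+\kappa_1\,(E^\top u)\cdot(E^\top v)
 +\kappa_2\tr\big((E^\top u)(E^\top v)\big)+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Let $u,v$ be unit vectors. Expanding both commutators writes $\mathcal B(v,p,u)$ as a combination, with
absolute coefficients, of
\[
 X_1=(v\circ_3\mu_4)\cdot(p\circ_3u),\qquad X_2=(v\circ_1\mu_4)\cdot(p\circ_1u),\qquad
 X_3=(v\circ_3\mu_8)\cdot(p\circ_1u).
\]
Call an ordering of a network \emph{good} if no copy of $J$ or $J*J$ is split $0|4$ or $4|0$, and at least
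one is split $2|2$. If the other vertices have bounded norm, a network with a good ordering is
$O(n^{-1/2})$, by \eqref{eq:chain} and Lemma~\ref{lem:disorder}.

\emph{Simplifying $v\circ_3\mu_8$.} Insert Proposition~\ref{prop:moments}, and order $v$ first. The
remainder $r_8$ contributes $o(1)$. If the three contracted legs of $v$ meet both factors of a wedge
product, the ordering is good. Suppose they meet more than one vertex of $\mathsf T$. Start from the vertex
that receives two of them, or from an end if there is none, and continue along the path. This ordering is
good. What remains is
\begin{equation}\label{eq:vmu}
 v\circ_3\mu_8=\eta\wedge J+\eta'\wedge(J*J)+c_0\alpha_4\,\mathsf T(E^\top v)+o(1).
\end{equation}
Here $\eta,\eta'\in\Lambda^2$ have bounded norm and $c_0$ is absolute. The tensor $\mathsf T(a)\in\Lambda^6$
is the antisymmetrized path $a$--$\mathsf A$--$\mathsf B$, where $\mathsf A$ and $\mathsf B$ are copies of $J$
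and the three vertices have $1$, $2$ and $3$ free legs. By \eqref{eq:chain}, $\|\mathsf T(a)\|\le C\|a\|$.

\emph{The bound on $\mathcal B$.} We have $\|\mu_4+\alpha J\|_{1|3}\le Cn^{-1/2}$, so $X_1$ and $X_2$ are
$O(\|p\|)$. All terms of \eqref{eq:vmu} except the first have bounded norm. In
$(\eta\wedge J)\cdot(p\circ_1u)$ the vertex $J$ must meet both $u$ and $p$, since each has only three free
legs. The order $u,J,p,\eta$ gives $O(\|p\|)$.

From now on $p=J$ and $u,v\perp J$. We call this copy of $J$ the vertex $\mathsf D$. Since $J\circ_1u$ and
$J\circ_3u$ have bounded norm, we may replace $\mu_4$ by $-\alpha J$ and drop the error in \eqref{eq:vmu}.

\emph{The terms $X_1$ and $X_2$.} The term $X_1$ is a combination of the last two forms in
\eqref{eq:three}. In $X_2$ let $s$ be the number of edges between $u$ and $v$. It is also the number of
edges between the two copies of $J$.
\begin{itemize}
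\item For $s=3$ we get a multiple of $\sum_{i,k}G_{ik}\,\iota_iu\cdot\iota_kv=4\,u\cdot v+o(1)$.
\item For $s=2$ we get a sum over $i,j$ of $Q(\iota_i\iota_ju,\iota_i\iota_jv)$. The arguments are
antisymmetric, so this is $O(1/n)$ by Lemma~\ref{lem:disorder}(ii) and Cauchy--Schwarz.
\item For $s=1$, place after $u$ the copy of $J$ that shares two edges with it, then the other copy, then
$v$. This ordering is good.
\item For $s=0$ we get a multiple of $\tr((E^\top u)(E^\top v))$.
\end{itemize}

\emph{The wedge terms of $X_3$.} Consider $(\eta\wedge q)\cdot(J\circ_1u)$ with $q\in\{J,J*J\}$. If $q$ shares
two or three edges with $u$, the order $u,q,\mathsf D,\eta$ is good. Otherwise $q$ shares three edges with
$\mathsf D$, and the matrix $(\iota_iJ\cdot\iota_kq)_{ik}$ is contracted with two legs of $u$. This matrix is
symmetric, so the network vanishes. Indeed, for $q=J$ it is $G$. For $q=J*J$ its entries are a fixed
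multiple of $\sum_l(\mathsf J^3)_{il,kl}$, where the symmetric matrix $\mathsf J$ is the $2|2$ flattening
of $J$.

\emph{The path term of $X_3$.} Consider $\mathsf T(a)\cdot(J\circ_1u)$, where $a=E^\top v$ is traceless. Let
$s$ be the number of edges between $\mathsf B$ and $u$, so that $\mathsf B$ and $\mathsf D$ share $3-s$ edges.
\begin{itemize}
\item For $s=0$, the vertices $\mathsf B,\mathsf D$ form $G$. Replacing $G$ by $\Id$ costs $O(1/n)$ and leaves
a multiple of $a\cdot E^\top u$.
\item For $s=1$, suppose first that $\mathsf A$ shares two edges with $u$. Then the order
$u,\mathsf A,\mathsf B,\mathsf D,a$ is good. Otherwise each of $\mathsf B,\mathsf D$ has one edge to $u$ and
one to $\mathsf A$. Together they act on two antisymmetric legs of $u$ with norm $O(1/n)$, by
Lemma~\ref{lem:disorder}(ii). Then $\mathsf A$ is split $3|1$, and the network is $O(1/n)$.
\item For $s=2$, the order $u,\mathsf B,\mathsf D,\mathsf A,a$ is good.
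\item For $s=3$, the vertices $u,\mathsf B$ form $E^\top u$, and $\mathsf A,\mathsf D$ share two edges. Up to
transposes and a constant, the network is $Q(a,E^\top u)=O(1/n)$.
\end{itemize}
The surviving coefficients are absolute linear combinations of $\alpha$ and $\alpha_4$. By
Proposition~\ref{prop:moments} they may be replaced by deterministic numbers.
\end{proof}

\subsection{The three clusters are positive}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $\mathsf P$ project onto $J^\perp$, and let $a$ be traceless with $\|a\|=1$. Then $\|Ea\|^2$ is
$\tr(aGa^\top)$ plus a multiple of $Q(a^\top,a)$, so it equals $1+O(1/n)$. Also
$Ea\cdot J=a\cdot(G-\Id)=O(n^{-1/2})$. Hence on traceless matrices $\mathsf PE$ is within $o(1)$ of an
isometry $U$ into $J^\perp$. By \eqref{eq:three},
\[
 M|_{J^\perp}=\kappa_0\,\Id+U(\kappa_1+\kappa_2\mathsf t)U^\top+o(1)
\]
in operator norm, where $\mathsf t$ is transposition. So the spectrum is within $o(1)$ of $\kappa_0$ and
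$\kappa_\pm=\kappa_0+\kappa_1\pm\kappa_2$. It remains to bound these three numbers from below.

\emph{The value $\kappa_0$.} Since $U$ has rank less than $n^2$, we have $\kappa_0=\tr M/m+o(1)$. The
operator $[\Gamma_I,[H,\Gamma_I]]$ is $-4$ times the sum of the terms of $H$ that anticommute with
$\Gamma_I$. Hence $\tr M=-4d\av H$, where $d=\Theta(n^3)$ is the number of quartets meeting a given one in an
odd number of sites. Since $\av H=J\cdot\mu_4\le-cn$, we get $\kappa_0\ge c$.

\emph{The values $\kappa_\pm$.} Take $u=E(e_1e_2^\top\pm e_2e_1^\top)$ and
\[
 V=\Gamma(u)=\sum_{S\subseteq\{3,\dots,n\},\ |S|=3}
 \big(J_{\{2\}\cup S}\,\psi_1\pm J_{\{1\}\cup S}\,\psi_2\big)\Gamma_S,\qquad\dot V=i[H,V].
\]
As $4V=[\psi_1,[\psi_2,H]]\pm[\psi_2,[\psi_1,H]]$, both operators are fixed combinations of words. On $\G$ we
have $u\cdot Mu=2\kappa_\pm+o(1)$. By \eqref{eq:weights}, $z\,u\cdot Mu$ is bounded in $L^2$, so the
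complement of $\G$ contributes $o(1)$ to its mean. With $\bar\nu=\E[z\nu_V]$, identity \eqref{eq:kms} gives
\[
 \kappa_\pm+o(1)=\int\omega\tanh(\beta\omega/2)\,d\bar\nu .
\]
Lemma~\ref{lem:annealed}(a) gives $\int\omega^4d\bar\nu\le C$. On any bounded interval,
$\omega\tanh(\beta\omega/2)$ is at least a constant times $\omega^2$. So it suffices to show that
$\int\omega^2d\bar\nu=\Omega(\dot V^2)\ge c$, where $\Omega(X)=\E[z\av X]$.

We compare with a cavity system. Let $H_0$ consist of the terms of $H$ that avoid sites $1$ and $2$, and let
$\Omega_0$ be as in Lemma~\ref{lem:annealed}. The operators $V$ and $H-H_0$ are linear in Gaussians
independent of $H_0$. Hence $\Omega_0(V^2)\le2$ and $\Omega_0(V[H-H_0,V])=0$, and
\[
 \Omega_0(V[H,V])=\sigma^2\sum_{i=1,2}\sum_S\Omega_0\big(\Gamma_{\{i\}\cup S}[H_0,\Gamma_{\{i\}\cup S}]\big)
 =-4\sigma^2d'\,\Omega_0(H_0).
\]
Here $d'=\Theta(n^2)$ counts the triples $S$ meeting a given term of $H_0$ in an odd number of sites. By
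Lemma~\ref{lem:annealed}(b), $-\Omega_0(H_0)\ge cn$, so the right side is at least $c$. Cauchy--Schwarz gives
$\Omega_0(\dot V^2)\ge c$, and Lemma~\ref{lem:annealed}(a) gives $\Omega_0(\dot V^4)\le C$.

View $\Omega_0$ and $\Omega$ as states of the fermions together with a classical register holding $g$.
Consider the test that reads $g$, measures $\dot V$, and accepts if the outcome has modulus at least a small
constant. By the Paley--Zygmund inequality it accepts $\Omega_0$ with probability at least $c$. Moreover
\[
 D(\Omega_0\|\Omega)=\beta\,\Omega_0(H-H_0)+\log\frac{\E Z}{\E Z_0}=\log\frac{\E Z}{\E Z_0}\le\beta^2 .
\]
For the last step, let $Z_t$ be the partition function of $H_0+\sqrt t(H-H_0)$. Gaussian integration by parts
and the bound after \eqref{eq:duhamel} give
$\frac d{dt}\E Z_t\le\beta^2\sigma^2\binom{n-1}3\E Z_t\le\beta^2\E Z_t$. By \eqref{eq:dpi}, the test also
accepts $\Omega$ with probability bounded below by a constant. Hence $\Omega(\dot V^2)\ge c$.
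\end{proof}

\section{Collective measurement}\label{sec:measure}

Let $(O_I)_{|I|=4}$ be Hermitian operators, and write $O(u)=\sum_Iu_IO_I$. The following measurement acts on
$N$ copies of $\rho$. Appendix~\ref{app:circuit} implements it by a circuit.
\begin{enumerate}
\item Prepare a pointer $x\in[-\frac12,\frac12]^m$ with wave function $\phi(x)=\prod_I\sqrt2\cos(\pi x_I)$.
\item Controlled on $x$, apply $e^{iY}$ to every copy, where $Y=O(x)/\sqrt N$.
\item Measure the pointer in the basis $e^{2\pi i\,p\cdot x}$, $p\in\mathbb Z^m$, and output $2\pi p/\sqrt N$.
\end{enumerate}
Let $\xi$ be the output minus the vector $(\av{O_I})_I$.

\begin{theorem}[Measurement error]\label{thm:measure}
(a) Fix $A>0$, and let $g\in\G$ and $N\ge nm$. Suppose that $O_I=\Gamma_I$, or that
$O_I=[\Gamma(h),[\Gamma(h),\Gamma_I]]$ where $h=\lambda J+w$, $|\lambda|\le2$ and $\|w\|\le An^{-1/2}$. Then
for every unit vector $u$,
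\[
 \E\|\xi\|^2\le\frac{Cm}N,\qquad\E(u\cdot\xi)^2\le C\Big(\frac nN+\frac{nm^2}{N^2}\Big).
\]
(b) If $O_I=\Gamma_I$, then $\E[\one_\G\|\xi\|^2]\le Cm/N$ for every $N$, where the expectation is also over
$g$.
\end{theorem}

\begin{proof}
\emph{An error bound.} Regard $\rho^{1/2}$ as a purification of $\rho$. After step 2 the state is
$\Psi(x)=\phi(x)(e^{iY}\rho^{1/2})^{\otimes N}$. It is Lipschitz and vanishes on the boundary of the cube, so
Parseval's identity gives
\[
 N\,\E(u\cdot\xi)^2=\big\|\big(-i\partial_u-\sqrt N\av{O(u)}\big)\Psi\big\|^2 .
\]
We have $\|\partial_u\phi\|=\pi$ and $-i\partial_ue^{iY}=N^{-1/2}e^{iY}\tilde O(u)$, where
$\tilde O(u)=\int_0^1e^{-isY}O(u)e^{isY}ds$. The copies are independent given $x$, so
\begin{equation}\label{eq:error}
 \E(u\cdot\xi)^2\le\frac{2\pi^2+2\,\E_x\|\tilde O(u)\|_\rho^2}N+2\,\E_x\av{\tilde O(u)-O(u)}^2 .
\end{equation}
Here $x$ has density $\phi^2$. Its coordinates are independent, symmetric and bounded by $1/2$.

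\emph{Proof of (b).} Here $\|\tilde O(e_I)\|_\op\le1$. For fixed $x$, the operator
$\tilde O(e_I)-\Gamma_I=\sum_Kc_K\Gamma_K$ is traceless and independent of $g$. Its normalized
Hilbert--Schmidt norm is at most that of $[Y,\Gamma_I]$, so $\sum_K|c_K|^2\le Cn^3/N$. The random variables
$z\av{\Gamma_K}$ are orthogonal, by sign changes. The last claim of Proposition~\ref{prop:words} gives
\[
 \E_g\big[z^2\av{\tilde O(e_I)-\Gamma_I}^2\big]\le C\sigma^2n^3/N\le C/N .
\]
Since $z\ge1/2$ on $\G$, summing \eqref{eq:error} over $u=e_I$ proves (b).

\emph{Proof of (a): mixed moments.} Let $\tau$ be admissible and $v\in\Lambda^4$, and put
$\tau'_K=\sum_I|v_I|\tau_{K\triangle I}$. We claim that $\tau'$ is $\sqrt n\|v\|$ times an admissible family.
Let $(f_K)$ be supported on sets of size $k$, and let $f\star|v|$ be its convolution with $(|v_I|)$ under
$\triangle$. This convolution is the product of two polynomials of bounded degree on $\{\pm1\}^n$. Bonami's
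inequality, which bounds the $L^4$ norm of a polynomial of degree $k$ by $3^{k/2}$ times its $L^2$ norm, gives
$\|f\star|v|\|\le C\|f\|\|v\|$. Hence
\[
 f\cdot\tau'=\tau\cdot(f\star|v|)\le Cn^{(k+4)/8}\|f\|\|v\|,
\]
which is the claim.

Expand $\Gamma(h)=\lambda H+\Gamma(w)$ in a product of at most $28$ of the $O_I$. Since $\ad_H$ is a
derivation, this gives words of length at most $84$, with some quartets summed against $w$. As
$\sqrt n\|w\|\le A$, Proposition~\ref{prop:words} and the claim provide admissible weights with
\begin{equation}\label{eq:Owords}
 |\av{O_{I_1}\cdots O_{I_p}}|\le\tau_{I_1\triangle\cdots\triangle I_p}\qquad(p\le28).
\end{equation}
For admissible weights put $\Sigma_j=\sum_{L_1,\dots,L_j}\tau_{\triangle L}^2$. Then $\Sigma_1\le Cn$, and
$\Sigma_j\le Cn^{2j}$ by \eqref{eq:count}.

Now contract $k$ of the indices in \eqref{eq:Owords} with $x$, square, and average. A moment
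$\E\prod_ix_{B_i}$ is nonnegative and at most the number of pairings of its factors that match equal
quartets. A pair within one side of the square drops out of the symmetric difference and contributes a
factor $m$. So the pairings with $j$ pairs across the two sides contribute at most $Cm^{k-j}\Sigma_j$. If one
more index $I$ is summed outside the square, they contribute at most $Cm^{k-j}\Sigma_{j+1}\le Cnm^k$. Each
factor $O(u)$ multiplies the weights by $\sqrt n$, by the claim, and a factor $O_I^2$ does not affect the
symmetric difference. Writing $\theta=m/N\le1/n$, we obtain for $0\le i,j\le13$
\begin{gather}
 \E_x|\av{Y^iO(u)Y^j}|^2\le Cn\theta^{i+j},\qquad
 \sum_I\E_x|\av{Y^iO_IY^j}|^2\le Cn\theta^{i+j},\label{eq:m1}\\
 \E_x\|O(u)Y^j\|_\rho^2\le Cn,\qquad\E_x\|O_IY^j\|_\rho^2\le C,\qquad
 \E_x\|Y^{14}\|_\rho^4\le C\theta^{28}.\label{eq:m2}
\end{gather}

\emph{Proof of (a): Taylor expansion.} Replace $e^{isY}\rho^{1/2}$ by its Taylor polynomial of degree $13$.
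The error has Hilbert--Schmidt norm at most $\epsilon=\|Y^{14}\|_\rho$. By Lemma~\ref{lem:twocopy},
$\|O(u)\|_\op\le Cn^4$. So the replacement changes $\av{e^{-isY}O(u)e^{isY}}$ and $\|O(u)e^{isY}\|_\rho$ by at
most $Cn^4(\epsilon+\epsilon^2)$. The mean square of this error is at most
$Cn^8\theta^{14}\le Cn^{-4}\theta^2$.

By \eqref{eq:m2}, $\E_x\|\tilde O(u)\|_\rho^2\le Cn$ and $\E_x\|\tilde O(e_I)\|_\rho^2\le C$. In
$\av{\tilde O(u)-O(u)}$, the first-order term is a multiple of $\av{[Y,O(u)]}$, which vanishes by
\eqref{eq:real}. All other terms have $i+j\ge2$, so \eqref{eq:m1} gives
\[
 \E_x\av{\tilde O(u)-O(u)}^2\le Cn\theta^2,\qquad
 \sum_I\E_x\av{\tilde O(e_I)-O_I}^2\le Cn\theta^2\le C\theta .
\]
Inserting these bounds in \eqref{eq:error} proves (a).
\end{proof}

\section{The sample-optimal algorithm}

Throughout the next three subsections, $g\in\G$ is fixed.

\subsection{A first estimate}

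The coefficient of $J*J$ in $\mu_4$ need not be computed in advance. It can be read from the data, because
the cubic invariant $J\cdot(J*J)$ of the true couplings is nearly zero.

\begin{lemma}[Mean-field inversion]\label{lem:pilot}
Let $\delta\ge n^{-1/2}$. From any $\hat\mu$ with $\|\hat\mu-\mu_4\|\le\delta$, one can compute in polynomial
time a vector $h$ with $\|h-J\|\le C\delta$.
\end{lemma}
\begin{proof}
Put $y=-\hat\mu$. If $\delta$ is below a small constant, replace $y$ by
\[
 y'=y-\frac{y\cdot(y*y)}{3\|y*y\|^2}\;y*y .
\]
Output the result rescaled to norm $\sigma\sqrt m$.

The output is unchanged if $y$ is divided by $\alpha$. So by Proposition~\ref{prop:moments} we may assume
$y=J+d$, where $d=b\,J*J+e$, $|b|\le C$ and $\|e\|\le C\delta$. If $\delta$ is not small, then already
$\|y-J\|\le C\delta$. If it is small, Lemma~\ref{lem:disorder} gives $\|d\|\le C$ and
$\|J\|_{2|2}+\|d\|_{2|2}\le C\delta$. Hence $\|y*y-J*J\|\le C\delta$, and
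\[
 y\cdot(y*y)=J\cdot(J*J)+3\,d\cdot(J*J)+3\,d\cdot(J*d)+d\cdot(d*d)=3b\|J*J\|^2+O(\delta).
\]
As $\|J*J\|\ge c$, we get $\|y'-J\|\le C\delta$. Rescaling at most doubles the error and adds
$|\|J\|-\sigma\sqrt m|\le1/n$.
\end{proof}

\subsection{Learning the direction}

\begin{proposition}[Refinement]\label{prop:iterate}
Let $\delta\le n^{-1/2}$, and suppose $h_0$ is given with $\|h_0-J\|\le Cn^{-1/2}$. Using $O(m/\delta^2)$
copies, one can compute $h=\lambda J+w$, with $w\perp J$, such that on an event $\mathcal E$ of probability at
least $0.99$ we have $|\lambda-1|\le C/n$, and
\[
 \E[\one_{\mathcal E}\|w\|^2]\le C\delta^2 .
\]
If $\delta\le\sigma$, then also $\E[\one_{\mathcal E}(u\cdot w)^2]\le C\delta^2/n^2$ for every unit vector $u$.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:stable} there are constants $\gamma>0$ and $q\in(0,1)$ such that
$\|\Id-\gamma M\|_\op\le q^3$ on $J^\perp$. Put $\delta_t=n^{-1/2}q^t$. In round $t$, estimate $F(h_t)$ by the
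collective measurement on $N_t=\lceil C_1m/\delta_t^2\rceil$ fresh copies. With $\xi_t$ the error, the update is
\[
 h_{t+1}=h_t-\gamma\,(F(h_t)+\xi_t).
\]
Output $h_T$ for the first $T$ with $\delta_T\le\delta$. The $N_t$ grow geometrically and sum to
$O(m/\delta^2)$.

Write $h_t=\lambda_tJ+w_t$ with $w_t\perp J$. By \eqref{eq:Fexp} and Theorem~\ref{thm:stable},
\begin{equation}\label{eq:rec}
\begin{aligned}
 \|w_{t+1}-(\Id-\gamma M)w_t+\gamma\mathsf P\xi_t\|&\le C\big(|\lambda_t-1|\,\|w_t\|+\|w_t\|^2\big),\\
 |\lambda_{t+1}-\lambda_t|&\le Cn^{-1/2}\big(\|w_t\|^2+\|\xi_t\|\big).
\end{aligned}
\end{equation}
Let $\mathcal E_t$ be the event that $\|\xi_s\|\le n^{-1/2}q^{3s/4}$ for all $s<t$. For large $n$, induction in
\eqref{eq:rec} shows that on $\mathcal E_t$
\[
 \|w_t\|\le An^{-1/2}q^{3t/4},\qquad|\lambda_t-1|\le A/n,
\]
with a constant $A$ that does not depend on $C_1$. So on $\mathcal E_t$, Theorem~\ref{thm:measure}(a) applies
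to round $t$ conditionally on the past. Markov's inequality gives
$\Pr[\mathcal E_t\setminus\mathcal E_{t+1}]\le Cq^{t/2}/C_1$. For large $C_1$, the event
$\mathcal E=\mathcal E_T$ has probability at least $0.99$.

Define $a_t^2=\E[\one_{\mathcal E_t}\|w_t\|^2]$ and
$b_t^2=\sup_{\|u\|=1}\E[\one_{\mathcal E_t}(u\cdot w_t)^2]$. On $\mathcal E_t$, the first right-hand side in
\eqref{eq:rec} is at most
\[
 C\|w_t\|/n+C\delta_t\,n^{-1/2}q^{t/2}\le C\|w_t\|/n+C\delta_t(1/n+q^t).
\]
The conditional $L^2$ norm of $\xi_t$ is at most $C\delta_t$. That of $u\cdot\xi_t$ is at most
$C(n^{-3/2}\delta_t+\sqrt n\,\delta_t^2)\le C\delta_t(1/n+q^t)$. The triangle inequality in $L^2$ gives
\[
 a_{t+1}\le(q^3+C/n)\,a_t+C\delta_t,\qquad b_{t+1}\le q^3b_t+Ca_t/n+C\delta_t(1/n+q^t).
\]
Since $b_0\le a_0\le C\delta_0$, we obtain $a_t\le C\delta_t$ and then $b_t\le C\delta_t(1/n+q^t)$. If
$\delta\le\sigma$, then $q^T\le\sqrt6/n$, which proves the last claim.
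\end{proof}

\subsection{Learning the scale}

\begin{proposition}[Thermometry]\label{prop:scale}
Let $\delta\le\sigma$, and let $h$ be the output of Proposition~\ref{prop:iterate}. With $O(n/\delta^2)$ more
copies one can compute $\hat J$ such that $\|\hat J-J\|\le C\delta$, with probability at least $0.95$ over
both stages.
\end{proposition}
\begin{proof}
\emph{A thermometer.} Let $\Gamma_\star=\Gamma_{\{1,2,3,4\}}$. For $y\in[0,\beta]$ write
\[
 f_y(\omega)=\omega e^{-\omega^2/2-y\omega}=\int\hat f_y(t)e^{it\omega}dt .
\]
The function $\hat f_y(t)$ and its first derivatives in $y$ and $t$ are bounded by $Ce^{-t^2/4}$. For a
Hamiltonian $H'$ define
\[
 \Theta_y(H')=\Gamma_\star f_y(\ad_{H'})\Gamma_\star
 =\int\hat f_y(t)\,\Gamma_\star e^{itH'}\Gamma_\star e^{-itH'}dt .
\]
Both $\Theta_y(H')$ and $\partial_y\Theta_y(H')$ have norm at most $C$ and are $C$-Lipschitz in $H'$. In the
Gibbs state of $H'$ at inverse temperature $2y$, with energies $E_i$ and weights $p_i$, the expectation of
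$\Theta_y(H')$ is
\begin{equation}\label{eq:zero}
 \sum_{i,j}\sqrt{p_ip_j}\,|(\Gamma_\star)_{ij}|^2(E_j-E_i)e^{-(E_j-E_i)^2/2}=0 .
\end{equation}

\emph{A good event.} Put $\Theta=\Theta_{\beta/2}(H)$. Define $\ell\in\Lambda^4$ by letting $\ell\cdot u$ be
the derivative at $s=0$ of the real part of the expectation of $\Theta$ in the Gibbs state of $H+s\Gamma(u)$ at
inverse temperature $\beta$. The vector $\ell$ depends only on $g$. For a Hermitian operator $X$ and a state
$\varphi$, the weighted AM--GM inequality in an eigenbasis of $\varphi$ gives
\begin{equation}\label{eq:half}
 \|\varphi^aX\varphi^{a'}\|_2\le\|X\|_\varphi\qquad(a,a'\ge0,\ a+a'=\tfrac12).
\end{equation}
By \eqref{eq:duhamel} and \eqref{eq:half}, $|\ell\cdot u|\le C\|\Gamma(u)\|_\rho$. We also have
\begin{equation}\label{eq:square}
 \|\Gamma(u)\|_\rho^2=\|u\|^2+\mu_4\cdot(u*u)+\mu_8\cdot(u\wedge u),
\end{equation}
where $\|\mu_4\|_{2|2}\le C$ by Proposition~\ref{prop:moments} and $\|\mu_8\|\le Cn$ by
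Proposition~\ref{prop:words}. Hence $\|\ell\|\le C\sqrt n$.

Let $W=\Gamma(w)$ and $\Sigma=\E[\one_{\mathcal E}ww^\top]$. By Proposition~\ref{prop:iterate}, the Frobenius
norm of $\Sigma$ is at most $(\|\Sigma\|_\op\tr\Sigma)^{1/2}\le C\delta^2/n$. So \eqref{eq:square} gives
$\E[\one_{\mathcal E}\|W\|_\rho^2]\le C\delta^2$. Put $\Delta=\delta/\sqrt n$. By Markov's inequality, with
probability at least $0.96$,
\[
 |\lambda-1|\le C/n,\qquad\|w\|\le C\delta,\qquad\|W\|_\rho\le C\delta,\qquad|\ell\cdot w|\le C\Delta .
\]
Fix such an $h$. Then $\|W\|_\op\le n\|w\|\le Cn^{-1/2}$. Define $R(y)=\Re\av{\Theta_y(\Gamma(h))}$ and
$y_*=\beta/(2\lambda)$.

\emph{The slope of $R$.} The probability measure $\nu=\nu_{\Gamma_\star}$ has second moment at most $C$, by
Proposition~\ref{prop:words}. By \eqref{eq:kms} its mean is $M_{II}/2$, with $I=\{1,2,3,4\}$. This is at least
$c$, by Theorem~\ref{thm:stable} and $\|\mathsf Pe_I\|=1-o(1)$. Hence $\nu$ gives mass at least $c$ to a fixed
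compact subset of $(0,\infty)$, and for $y\in[0,\beta]$,
\[
 -R'(y)=\int(\lambda\omega)^2e^{-(\lambda\omega)^2/2-y\lambda\omega}\,d\nu+O(\|W\|_\op)\ge c .
\]

\emph{The value of $R$ at $y_*$.} Let $\rho_s$ be the Gibbs state of $H+sW/\lambda$ at inverse temperature
$\beta$. Then $\rho_1$ is the Gibbs state of $\Gamma(h)$ at inverse temperature $2y_*$. By \eqref{eq:zero},
\[
 R(y_*)=\Re\tr\big[(\rho-\rho_1)\,\Theta_{y_*}(\Gamma(h))\big].
\]
In Duhamel's formula with one or two insertions of $W$, some insertion lies between powers of $\rho_s$ whose
exponents sum to at least $1/2$. So \eqref{eq:half} and H\"older's inequality give
\[
 \|\partial_s\rho_s\|_1\le C\|W\|_{\rho_s},\qquad\|\partial_s^2\rho_s\|_1\le C\|W\|_\op\|W\|_{\rho_s}.
\]
Applying \eqref{eq:half} to both $W$ and $W^2$ gives
$|\partial_s\|W\|_{\rho_s}^2|\le C\|W\|_\op\|W\|_{\rho_s}^2$. Hence $\|W\|_{\rho_s}\le C\delta$ for
$0\le s\le1$. By Taylor's theorem,
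\[
 \|\rho_1-\rho\|_1\le C\delta,\qquad
 |\Re\tr[(\rho_1-\rho)\Theta]|\le|\ell\cdot w|/\lambda+Cn^{-1/2}\delta\le C\Delta .
\]
Finally, $\|\Theta_{y_*}(\Gamma(h))-\Theta\|_\op\le C(\|W\|_\op+|\lambda-1|)\le Cn^{-1/2}$. Here the factor
$\lambda$ multiplying $H$ is absorbed into $\hat f_{y_*}$ by rescaling $t$. Altogether $|R(y_*)|\le C\Delta$.

\emph{Estimating the root.} Sample $t$ from the density $p(t)$ proportional to $e^{-t^2/4}$. Two Hadamard
tests give a bounded complex variable $\chi$ with conditional mean
$\av{\Gamma_\star e^{it\Gamma(h)}\Gamma_\star e^{-it\Gamma(h)}}$. Let $\hat R(y)$ be the average of
$\Re(\hat f_y(t)\chi)/p(t)$ over $\lceil\Delta^{-2}\rceil$ trials. This estimator is unbiased, and each trial
is bounded together with its derivative in $y$. Hence
\[
 \E\sup_y|\hat R(y)-R(y)|\le\E|\hat R(0)-R(0)|+\int_0^\beta\E|\hat R'(y)-R'(y)|\,dy\le C\Delta .
\]
Let $\hat y$ minimize $|\hat R|$ on a grid of mesh $\Delta$ in $[0,\beta]$. With probability at least $0.99$ we
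have $|R(\hat y)|\le C\Delta$, and the slope bound gives $|\hat y-y_*|\le C\Delta$. Output
\[
 \hat J=\frac{2\hat y}\beta\,h=\frac{\hat y}{y_*}\,(J+w/\lambda).
\]
Its error is at most $C\Delta\|J\|+C\delta\le C\delta$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=\sigma\varepsilon/C_2$ for a large constant $C_2\ge1$. We find $\hat J$ with
$\|\hat J-J\|\le C\delta$, where $C$ does not depend on $C_2$, and output $\hat g=\hat J/\sigma$. There are
three cases.

\emph{Case $\delta\ge n^{-1/2}$.} Measure the $\Gamma_I$ collectively on $O(m/\delta^2)$ copies. By
Theorem~\ref{thm:measure}(b) and Markov's inequality, with probability at least $0.98$ we have $g\in\G$ and
$\|\hat\mu-\mu_4\|\le\delta$. Apply Lemma~\ref{lem:pilot}.

In the other two cases, first measure the $\Gamma_I$ on $O(nm)$ copies. For every $g\in\G$,
Theorem~\ref{thm:measure}(a) and Lemma~\ref{lem:pilot} give $\|h_0-J\|\le Cn^{-1/2}$ with probability at least
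$0.99$. Then run Proposition~\ref{prop:iterate}.

\emph{Case $\sigma<\delta<n^{-1/2}$.} Rescale $h$ to norm $\sigma\sqrt m$. On $\mathcal E$ the error is at most
$C\|w\|+\sigma|\|g\|-\sqrt m|$. Since $\E(\|g\|-\sqrt m)^2\le2$, the error is at most $C\delta$ with overall
probability at least $0.95$.

\emph{Case $\delta\le\sigma$.} Apply Proposition~\ref{prop:scale}. This succeeds with probability at least
$0.94$ for every $g\in\G$.

Each case uses $O(m/\delta^2)=O_\beta(n^7/\varepsilon^2)$ copies. By Appendix~\ref{app:circuit}, the procedure
can be run in polynomial time at the cost of $0.01$ in success probability. This proves the first part.

If $\varepsilon\le1$, we are in the third case. Run the algorithm $O(\log(1/\zeta))$ times with accuracy
$\varepsilon/3$, and return an estimate within $2\varepsilon/3$ of more than half of the estimates. For
$g\in\G$, Hoeffding's inequality shows that with probability at least $1-\zeta$ more than half of the runs
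succeed. In that event such an estimate exists, and it is within $\varepsilon$ of $g$.
\end{proof}

\section{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\theta=4\varepsilon/\sqrt m\le1$ and write $g=g_0+\theta x$, where $g_0\sim\mathcal N(0,(1-\theta^2)\Id)$
and $x\sim\mathcal N(0,\Id)$ are independent. The function $\Phi=\log Z$ is convex, so
\[
 D(\rho_g\|\rho_{g_0})=\Phi(g_0)-\Phi(g)+\theta x\cdot\nabla\Phi(g)
 \le\theta x\cdot\big(\nabla\Phi(g)-\nabla\Phi(g_0)\big).
\]
By Gaussian integration by parts in $x$, the mean of the right side is $\theta^2\sum_I\E\partial_I^2\Phi(g)$.
Since $\partial_I^2\Phi\le\partial_I^2Z/Z\le\beta^2\sigma^2$, this is at most $16\beta^2\sigma^2\varepsilon^2$.

Compare the true experiment with one in which the learner receives $\rho_{g_0}^{\otimes N}$. In both, record
$(g_0,x)$ classically and test whether $\|\hat g-g\|\le\varepsilon$. In the second experiment $(g_0,\hat g)$ is
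independent of $x$, and success requires $x$ to lie in a ball of radius $\sqrt m/4$. Bounding the density of
$x$ by $(2\pi)^{-m/2}$ and the volume of the unit ball by $(2\pi e/m)^{m/2}$, this has probability at most
$(e/16)^{m/2}$. So \eqref{eq:dpi} gives
\[
 16N\beta^2\sigma^2\varepsilon^2\ge\frac m4\log\frac{16}e-\log2\ge\frac m3 .
\]
Substituting $\sigma^2=6/n^3$ proves the theorem.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AMP} K.~Ahn, D.~Medarametla and A.~Potechin. Graph matrices: norm bounds and applications.
arXiv:1604.03423.
\bibitem{ACKK} E.~R.~Anschuetz, C.-F.~Chen, B.~T.~Kiani and R.~King. Strongly interacting fermions are
nontrivial yet nonglassy. \emph{Phys.\ Rev.\ Lett.} 135 (2025).
\bibitem{AACH} A.~Anshu, S.~Arunachalam, S.~Chen and Y.~Hwang. Learning SYK Hamiltonians. arXiv:2610.02178.
\bibitem{AAKS} A.~Anshu, S.~Arunachalam, T.~Kuwahara and M.~Soleimanifar. Sample-efficient learning of
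interacting quantum systems. \emph{Nature Physics} 17 (2021).
\bibitem{Ara} H.~Araki. On an inequality of Lieb and Thirring. \emph{Lett.\ Math.\ Phys.} 19 (1990).
\bibitem{BAL} E.~Bairey, I.~Arad and N.~H.~Lindner. Learning a local Hamiltonian from local measurements.
arXiv:1807.04564.
\bibitem{BLMT} A.~Bakshi, A.~Liu, A.~Moitra and E.~Tang. Learning quantum Hamiltonians at any temperature in
polynomial time. arXiv:2310.02243.
\bibitem{Ber} T.~Bergamaschi. The stationarity test: a framework for learning quantum many-body systems from
their thermal states. arXiv:2610.01074.
\bibitem{CAN} C.-F.~Chen, A.~Anshu and Q.~T.~Nguyen. Learning quantum Gibbs states locally and efficiently.
arXiv:2504.02706.
\bibitem{HKT} J.~Haah, R.~Kothari and E.~Tang. Optimal learning of quantum Hamiltonians from high-temperature
Gibbs states. \emph{FOCS} 2022.
\bibitem{Jan} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
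\bibitem{Jor} S.~P.~Jordan. Fast quantum algorithm for numerical gradient estimation.
\emph{Phys.\ Rev.\ Lett.} 95 (2005).
\bibitem{LB} L.~Leone and L.~Bittel. Fermionic entropy: an efficiently measurable strong monotone for
non-Gaussianity. arXiv:2607.29670.
\bibitem{MS} J.~Maldacena and D.~Stanford. Remarks on the Sachdev--Ye--Kitaev model.
\emph{Phys.\ Rev.\ D} 94 (2016).
\bibitem{MiSp} J.~A.~Mingo and R.~Speicher. Sharp bounds for sums associated to graphs of matrices.
\emph{J.\ Funct.\ Anal.} 262 (2012).
\bibitem{QR} X.-L.~Qi and D.~Ranard. Determining a local Hamiltonian from a single eigenstate.
arXiv:1712.01850.
\bibitem{Rub} R.~Rubin. Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and
entangled measurements. arXiv:2611.13428.
\bibitem{SY} S.~Sachdev and J.~Ye. Gapless spin-fluid ground state in a random quantum Heisenberg magnet.
\emph{Phys.\ Rev.\ Lett.} 70 (1993).
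\bibitem{SZ} A.~Schmidhuber and A.~Zlokapa. Polynomial-time classical algorithms for mean-field models up to the
glass transition. arXiv:2610.06807.
\bibitem{Sin} P.~Sinha. Dimension independent and computationally efficient shadow tomography.
arXiv:2411.01420.
\bibitem{Swi} B.~Swingle. Single-instance observables in the Sachdev--Ye--Kitaev model. arXiv:2609.16130.
\bibitem{Weyl} H.~Weyl. \emph{The Classical Groups}. Princeton University Press, 1939.
\end{thebibliography}

\appendix
\section{Deferred proofs}

\subsection{Typical disorder}\label{app:disorder}

\begin{proof}[Proof of Lemma~\ref{lem:disorder}]
We use the Hanson--Wright inequality: $g^\top Bg$ differs from its mean by more than
$C(\|B\|_F\sqrt t+\|B\|_\op t)$ with probability at most $2e^{-t}$. We also use that the norm of a bilinear or
quadratic form on $\R^d$ is at most twice its largest modulus on a $1/4$-net of the sphere, which has at most
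$9^d$ points.

(i) The first claim is Gaussian concentration. For unit matrices $a,b$, the sum
$\sum J_{ijkl}a_{ij}b_{kl}$ is Gaussian with variance at most $C\sigma^2$. A union bound over nets gives
$\|J\|_{2|2}\le C\sigma n$. For a unit vector $x$, the quantity $x^\top Gx$ has mean
$\sigma^2\binom{n-1}3=1-O(1/n)$. It is a quadratic form in $g$ with $\|B\|_\op\le C\sigma^2$ and
$\|B\|_F\le C\sigma^2n^{3/2}$. Taking $t=Cn$ and a net gives $\|G-\Id\|_\op\le C/n$.

(ii) We have $\E Q(a,b)=\sigma^2(n-2)(n-3)(\tr a\tr b-\tr(ab))$. For unit $a,b$, the quantity $Q(a,b)$ is the
quadratic form of $a\otimes b\otimes\Id\otimes\Id$ at the tensor $J$. So $\|B\|_\op\le C\sigma^2$ and
$\|B\|_F\le C\sigma^2n$. Taking $t=Cn^2$ and nets shows that the bilinear form $Q-\E Q$ has norm at most $C/n$.

(iii) The upper bounds on $\|J*J\|$ and $\|J*J\|_{1|3}$ follow from \eqref{eq:chain}. For $\|J*J\|_{2|2}$ it
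suffices to contract with antisymmetric unit matrices $a,b$. Each resulting network is either bounded by
$\|J\|_{2|2}^2$ or equal to $\pm Q(a,b)$.

Each coordinate of $J*J$ is a signed sum of $\Theta(n^2)$ orthogonal monomials, so
$\E\|J*J\|^2=\Theta(mn^2\sigma^4)=\Theta(1)$. The gradient of $g\mapsto\|J*J\|$ has norm at most
$C\sigma\|J\|$. The Gaussian Poincar\'e inequality gives variance $O(n^{-2})$, and Chebyshev's inequality gives
the lower bound. Finally, $J\cdot(J*J)$ is a sum of $O(n^6)$ orthogonal monomials with coefficients
$O(\sigma^3)$. Its $L^2$ norm is $O(n^{-3/2})$, and hypercontractivity applies.
\end{proof}

\subsection{Circuit implementation}\label{app:circuit}

Let the algorithm abort if $\|h_t\|>n$, which does not happen on the success events. Every $O_I$ is then an
explicit sum of polynomially many Pauli strings with polynomially bounded coefficients.

For the measurement of Section~\ref{sec:measure}, divide each pointer coordinate into $L$ cells, where $L$ is a
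power of two. Let $\Psi_L$ be the step function that agrees with $\Psi$ at the cell centers. It is normalized.
Telescoping over the $m$ factors of $\phi$ and the $N$ unitaries gives
$\|\Psi_L-\Psi\|\le\mathrm{poly}(n,N)/L$. We store $\Psi_L$ using $m\log_2L$ pointer qubits. The pointer is
prepared coordinate by coordinate, and the controlled evolutions are implemented by a product formula.

The quantum Fourier transform over $\mathbb Z_L^m$ samples the Fourier distribution of $\Psi_L$ reduced modulo
$L$. By Parseval's identity, the ideal outcome satisfies $\E\|p\|^2\le\mathrm{poly}(n,N)$. So it lies in
$(-L/2,L/2)^m$ except with probability $\mathrm{poly}(n,N)/L^2$. Hence the ideal outcome can be sampled to total
variation error $\epsilon$ with $\mathrm{poly}(n,N,1/\epsilon)$ gates.

In Proposition~\ref{prop:scale}, truncate $t$ at $O(\log(n/\delta))$, round it to inverse-polynomial precision,
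and again use a product formula. There are polynomially many measurements in all, so inverse-polynomial accuracy
in each keeps the total variation error below $0.01$. Classical numbers are rounded to precision
$\delta/\mathrm{poly}(n)$, and these errors are absorbed into $\hat\mu$, $\xi_t$ and $\hat R$. None of the
degrees of these polynomials depends on $\beta$.

\end{document}
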